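# A short proof for algorithm configuration: The knife-edge of dual class approximability via divisibility

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm's parameters are often tuned on a sample of problem instances, and one would like to know when the measured performance carries over to new instances. Balcan, Sandholm, and Vitercik studied this question when performance, as a function of the parameters, is close to a simple function. They proved a dichotomy: closeness in the $L^\infty$-norm controls Rademacher complexity, while closeness in an $L^p$-norm with $p<\infty$ gives no control at all. Nearly all of the work in their proof goes into the second half. We prove that half in a few lines, from the definitions and the fact that a prime divides a product of primes only if it is one of the factors. The argument treats all $p$ at once and needs no analytic estimates or limits. It also gives slightly more: the Rademacher complexity of our example is exactly $1/2$ on every finite set of instances.

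## 1 Introduction

The running time and output quality of an algorithm can depend heavily on its parameters. A common way to set them is to collect typical instances and choose a setting that does well on those. This choice can be trusted if, for all settings simultaneously, average performance on the sample is close to expected performance. Rademacher complexity is a standard way to certify that it is.

Write $f_r(x)$ for the performance of parameter $r$ on instance $x$. It is often easier to study the *dual function* $r\mapsto f_r(x)$ than the *primal function* $x\mapsto f_r(x)$. Balcan, Sandholm, and Vitercik [5] asked what follows if the duals of a class $\mathcal F$ are close to those of a simple class $\mathcal G$. Their answer, which they call a knife-edge, has two sides.

- If the duals are within $\gamma$ in the $L^\infty$-norm, the Rademacher complexity of $\mathcal F$ exceeds that of $\mathcal G$ by at most $\gamma$.
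- If they are within $\gamma$ only in an $L^p$-norm with $p<\infty$, then $\mathcal G$ can have complexity $0$ while $\mathcal F$ has complexity $1/2$, the largest value possible.

**Our contributions.** We give a simpler proof of the second statement (Theorem 4.2). The proof in [5] uses the functions $\frac12(1+\cos(rx))$. To bound the distance between duals, it evaluates an $L^2$ integral and then treats $p=2$, $p<2$, and $p>2$ separately, the last two by Hölder's inequality and norm interpolation. To bound the complexity, it encodes a sign vector in the digits of $r$, in a base that depends on a target accuracy. It then estimates the error caused by the trailing digits and lets that error tend to zero.

Our instances are large primes, our parameters lie in $(0,1]$, and
$$f_r(x)=\mathbf 1\{x\text{ divides }\lfloor 1/r\rfloor\}.$$
Each of the two estimates becomes a single observation. The dual function of $x$ vanishes for $r>1/x$, so it is close to zero in $L^p$. Any prescribed pattern of zeros and ones on a sample is attained exactly when $1/r$ is the product of the primes that should receive a one.

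We also prove the first statement (Theorem 4.1), so that the whole dichotomy is covered. That proof is the argument of [5] written as one inequality, and we claim no novelty for it. The appendix, which the main proof does not use, contains a short treatment of the original cosine example and a sharp form of the consequence for statistical learnability.

**Related research.** Gupta and Roughgarden [7] formulated algorithm selection as a statistical learning problem. Piecewise structure in dual functions, a notion of duality that goes back to Assouad [2], yields generalization bounds for branch-and-bound [4] and for many other algorithm families [3]. The closest work to ours is [5], whose results are also described in the survey [9]. We know of no earlier proof of its lower bound other than the original, which adapts the textbook proof that sinusoids have infinite VC dimension [1].

Both ingredients of our construction have precedents. That products of primes shatter any finite set of primes is a standard example in model theory [11, Example 2.4]. Thomas [12] uses it in learning theory, with the roles of instances and hypotheses exchanged. The idea of fitting all sign patterns into a narrow window of parameters is illustrated, for two instances, in Figure 3 of [5]. What we add is that the substitution $n=\lfloor 1/r\rfloor$ makes the divisibility class do both jobs at once.

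## 2 Notation and background

Let $\mathcal X$ be a set of instances and $\mathcal R\subseteq\mathbb R^d$ a set of parameters. A *class* is a family $\mathcal F=\{f_r\mid r\in\mathcal R\}$ of functions $f_r:\mathcal X\to[0,1]$.

**Definition 2.1 (Rademacher complexity).** For a set $S=\{x_1,\dots,x_N\}\subseteq\mathcal X$ of size $N\ge1$, let
$$\widehat{\mathfrak R}_S(\mathcal F)=\frac1N\,\mathbb E_\sigma\left[\sup_{r\in\mathcal R}\sum_{i=1}^N\sigma_if_r(x_i)\right],$$
where $\sigma$ is uniform on $\{-1,1\}^N$.

Small Rademacher complexity implies that sample averages are uniformly close to expectations [8, Chapter 3]. This motivates the results below, but no proof relies on it.

## 3 Dual functions

The dual function of an instance $x$ is $f_x^*:\mathcal R\to[0,1]$, given by $f_x^*(r)=f_r(x)$. We write $\mathcal F^*=\{f_x^*\mid x\in\mathcal X\}$. For $h:\mathcal R\to\mathbb R$, put
$$\|h\|_p=\left(\int_{\mathcal R}|h(r)|^p\,dr\right)^{1/p}\quad(1\le p<\infty),\qquad \|h\|_\infty=\sup_{r\in\mathcal R}|h(r)|.$$

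**Definition 3.1 ([5, Definition 3.1]).** Let $\mathcal F$ and $\mathcal G$ be classes with the same instances and parameters, and with integrable duals. Then $\mathcal G^*$ *$(\gamma,p)$-approximates* $\mathcal F^*$ if $\|f_x^*-g_x^*\|_p\le\gamma$ for all $x\in\mathcal X$.

## 4 Learnability and approximability

Section 4.1 treats $p=\infty$, and Section 4.2 treats finite $p$.

### 4.1 Data-dependent generalization guarantees

A uniform approximation is valid at whichever parameter best fits the signs, so it passes through the supremum in Definition 2.1.

**Theorem 4.1 ([5, Theorem 4.3]).** *For any classes $\mathcal F,\mathcal G$ with the same instances and parameters, and any nonempty finite $S\subseteq\mathcal X$,*
$$\widehat{\mathfrak R}_S(\mathcal F)\le\widehat{\mathfrak R}_S(\mathcal G)+\frac1{|S|}\sum_{x\in S}\|f_x^*-g_x^*\|_\infty .$$

*Proof.* Write $f_r=g_r+(f_r-g_r)$. For every $\sigma$, subadditivity of the supremum gives
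$$\sup_r\sum_{i=1}^N\sigma_if_r(x_i)\le\sup_r\sum_{i=1}^N\sigma_ig_r(x_i)+\sum_{i=1}^N\sup_r|f_r(x_i)-g_r(x_i)|.$$
Average over $\sigma$ and divide by $N$. ∎

This is an instance of the familiar subadditivity of Rademacher complexity [6].

### 4.2 Rademacher complexity lower bound

An integral barely registers a short interval of parameters, whereas a supremum can make full use of it. We therefore place all of the variation of each dual function close to $r=0$. The next theorem contains the lower bound of [5, Section 4.3], which is stated there for $\gamma\in(0,1/4)$ and for the suprema over $S$.

**Theorem 4.2.** *Let $\gamma>0$ and $p\in[1,\infty)$. There are classes $\mathcal F,\mathcal G$ on an infinite set $\mathcal X$, with parameter set $\mathcal R=(0,1]$, such that $\mathcal G^*$ $(\gamma,p)$-approximates $\mathcal F^*$ and every nonempty finite $S\subseteq\mathcal X$ satisfies*
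$$\widehat{\mathfrak R}_S(\mathcal G)=0\qquad\text{and}\qquad\widehat{\mathfrak R}_S(\mathcal F)=\frac12 .$$
*In particular, $\sup_{|S|=N}\widehat{\mathfrak R}_S(\mathcal G)=0$ and $\sup_{|S|=N}\widehat{\mathfrak R}_S(\mathcal F)=\frac12$ for every $N\ge1$.*

*Proof.* Let $\mathcal X$ be the infinite set of primes $x\ge\gamma^{-p}$, and define
$$g_r(x)=0,\qquad f_r(x)=\mathbf 1\{x\text{ divides }\lfloor1/r\rfloor\}.$$
Clearly $\widehat{\mathfrak R}_S(\mathcal G)=0$.

If $r>1/x$, then $1\le\lfloor1/r\rfloor<x$, so $f_r(x)=0$. Thus $f_x^*$ is the indicator of a countable union of intervals inside $(0,1/x]$, and
$$\|f_x^*-g_x^*\|_p^p\le1/x\le\gamma^p.\tag{1}$$

Given $S=\{x_1,\dots,x_N\}$ and $\sigma\in\{-1,1\}^N$, take $r=1/\prod_{i:\sigma_i=1}x_i$, where an empty product is $1$. Since the $x_i$ are distinct primes,
$$f_r(x_i)=\mathbf 1\{\sigma_i=1\}\quad\text{for all }i.\tag{2}$$
This $r$ maximizes every term of $\sum_i\sigma_if_r(x_i)$ simultaneously. The supremum is therefore the number of indices with $\sigma_i=1$, which has expectation $N/2$. Hence $\widehat{\mathfrak R}_S(\mathcal F)=1/2$. ∎

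This completes the proof of the dichotomy. The same example has a few further properties.

**Remark 4.3 (No reliance on null sets).** The pattern attained at $r=1/n$ is attained on all of $(\frac1{n+1},\frac1n]$. Theorem 4.2 therefore remains true if the supremum over $r$ is replaced by an essential supremum.

**Remark 4.4 (Arbitrary priors).** Since $\mathcal R$ has length one, (1) bounds the average of $|f_x^*(r)-g_x^*(r)|^p$ over a uniformly random parameter. Any other Borel probability measure $\mathcal P$ on $(0,1]$ works as well. Under $\mathcal P$, the average is at most $\mathcal P((0,1/x])$, which tends to zero as $x\to\infty$. It suffices to keep only large enough primes.

**Remark 4.5 (Theorem 4.1 is tight).** For $0<\gamma\le1/2$, the functions $2\gamma f_r$ take values in $[0,1]$ and differ from the constant $\gamma$ by exactly $\gamma$ everywhere. Their Rademacher complexity is $\gamma$, and that of the constant class is $0$. Theorem 4.1 holds with equality for this pair.

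**Statistical learnability.** In [5], the lower bound is combined with a general minimax inequality to show that the cosine class cannot be learned with worst-case excess loss below $1/4$. For our class, Equation (2) allows a direct argument that gives the optimal constant $1/2$. See Appendix B.2.

## 5 Conclusions

Both sides of the knife-edge of Balcan, Sandholm, and Vitercik can be checked directly from the definitions. The positive side is subadditivity of the supremum. The negative side follows because a positive multiple of a large prime is large, while divisibility by distinct primes can be prescribed independently.

Like the original example, ours is a worst-case construction. Remark 4.4 shows that on $(0,1]$, no choice of prior alone makes average approximation sufficient. We do not address the question, raised in [5], of which realistic additional assumptions would.

## A Notation and learning theory background

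We use the labeled setting of [5]. For a distribution $\mathcal D$ on $\mathcal X\times[0,1]$, the loss of $h:\mathcal X\to[0,1]$ is $L_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}|h(x)-y|$. A learning algorithm $\mathcal A$ maps a labeled sample $S$ to a function $\mathcal A_S:\mathcal X\to[0,1]$, which need not lie in $\mathcal F$. The minimax excess loss is
$$\mathcal V_N(\mathcal F)=\inf_{\mathcal A}\sup_{\mathcal D}\mathbb E_{S\sim\mathcal D^N}\left[L_{\mathcal D}(\mathcal A_S)-\inf_{f\in\mathcal F}L_{\mathcal D}(f)\right].$$
The class is *statistically learnable* if $\mathcal V_N(\mathcal F)\to0$, and *$\gamma$-statistically learnable* if $\lim_N\mathcal V_N(\mathcal F)\le\gamma$.

## B Additional details about learnability and approximability (Section 4)

### B.1 The original example (Section 4.2)

The duals in [5] are smooth, although the theorem does not require this. For readers who want that property, we give a short proof for the original classes. It uses the standard nested-interval argument for rapidly increasing frequencies.

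**Proposition B.1 ([5]).** *Let $\gamma>0$, $p\in[1,\infty)$, $\mathcal R=(0,\gamma^p]$, and $\mathcal X=[\gamma^{-p}/2,\infty)$. Put $f_r(x)=\frac12(1+\cos(rx))$ and $g_r(x)=\frac12$. Then $\mathcal G^*$ $(\gamma,p)$-approximates $\mathcal F^*$, and for every $N\ge1$ we have $\sup_{|S|=N}\widehat{\mathfrak R}_S(\mathcal G)=0$ and $\sup_{|S|=N}\widehat{\mathfrak R}_S(\mathcal F)=\frac12$.*

*Proof.* The class $\mathcal G$ consists of one function, so its complexity is $0$. Since $|f_x^*-g_x^*|\le\frac12$ on an interval of length $\gamma^p$, we have $\|f_x^*-g_x^*\|_p\le\gamma/2$.

Fix $\varepsilon>0$. By induction on $N$, we construct instances $x_1<\dots<x_N$ and nonempty open intervals $I_b\subseteq\mathcal R$, one for each $b\in\{0,1\}^N$, such that
$$|f_r(x_i)-b_i|<\varepsilon\quad\text{for all }r\in I_b\text{ and }i\le N.$$
For $N=0$, take the interval $(0,\gamma^p)$. For the inductive step, choose $x_{N+1}\in\mathcal X$ larger than the earlier instances, and so large that the period $2\pi/x_{N+1}$ is shorter than every $I_b$. Then $f^*_{x_{N+1}}$ takes both values $0$ and $1$ in each $I_b$. By continuity, small neighborhoods of two such points inside $I_b$ serve as $I_{b0}$ and $I_{b1}$.

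Given $\sigma$, let $b_i=\mathbf 1\{\sigma_i=1\}$. Every $r\in I_b$ satisfies $\sum_i\sigma_if_r(x_i)\ge\sum_ib_i-N\varepsilon$. Averaging over $\sigma$ shows that this sample has $\widehat{\mathfrak R}_S(\mathcal F)\ge\frac12-\varepsilon$. Conversely, $\sum_i\sigma_if_r(x_i)\le\sum_ib_i$ for every sample and every $r$, so $\widehat{\mathfrak R}_S(\mathcal F)\le\frac12$ always. Let $\varepsilon\to0$. ∎

### B.2 Connection to statistical learnability

The following is the usual no-free-lunch argument [10, Chapter 5], applied to Equation (2).

**Proposition B.2.** *The classes constructed in Theorem 4.2 satisfy $\mathcal V_N(\mathcal G)=0$ and $\mathcal V_N(\mathcal F)=\frac12$ for every $N\ge1$. Thus $\mathcal G$ is statistically learnable, and if $\gamma<\frac12$, then $\mathcal F$ is not $\gamma$-statistically learnable. No class has $\mathcal V_N>\frac12$.*

*Proof.* For $\mathcal G$, returning the zero function gives excess loss $0$, and no algorithm does better when all labels are $0$. For any class, returning the constant $\frac12$ gives loss at most $\frac12$, so $\mathcal V_N\le\frac12$.

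For the lower bound, fix an algorithm $\mathcal A$ and a set $T\subseteq\mathcal X$ of size $M>N$. For $b\in\{0,1\}^T$, let $\mathcal D_b$ be the law of $(x,b(x))$ with $x$ uniform on $T$. By (2), some member of $\mathcal F$ has zero loss under $\mathcal D_b$.

Draw $b$ uniformly, and independently draw training instances $x_1,\dots,x_N$ and a test instance $x$ uniformly from $T$. With probability at least $1-N/M$, the test instance differs from all training instances. On this event, condition on all the instances and on the training labels. The prediction $a=\mathcal A_S(x)\in[0,1]$ is then fixed, while $b(x)$ is a fair bit. The conditional expected error is $\frac12a+\frac12(1-a)=\frac12$.

Hence, for some $b$, the expected excess loss of $\mathcal A$ under $\mathcal D_b$ is at least $\frac12(1-N/M)$. Letting $M\to\infty$ gives $\mathcal V_N(\mathcal F)\ge\frac12$. ∎
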